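\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wt}{\mathcal{W}}
\newcommand{\Fin}{\mathcal{F}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abstr}{\mathit{abstr}}
\newcommand{\inp}{\mathit{inp}}
\newcommand{\ramp}{\mathit{ramp}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Monotonically Absorbing Path Abstraction for Reward- and Time-Bounded Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Path Abstraction for Reward- and Time-Bounded Reachability}
\institute{}
\maketitle

\begin{abstract}
Path abstraction replaces the paths through a set of states of a Markov reward model by direct transitions.
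Hartmanns and Modderman proved that it is monotonically absorbing and preserves expected rewards.
We extend their theorem to reward-bounded reachability.
For non-negative integer rewards, we construct a path abstraction that is still exactly absorbing, still preserves reachability probabilities and expected rewards exactly, and also preserves reachability probabilities under every reward bound up to $N$ within $\eps$.
It puts $O(\eps^{-2}\log^3N)$ reward values on each new transition, and its error is independent of the model and of the number of abstraction steps.
For $N^{-1/3}\le\eps\le1/4$, we prove that $\Omega(\eps^{-2}\log^2N)$ values are necessary for every absorbing abstraction of this accuracy that derives integer rewards for a new transition from the reward distribution of the paths it replaces.
Finally, we treat continuous-time Markov chains with exit rates at most $q$ and time bounds up to $T$.
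For large $\tau=qT$ and $e^{-\tau}\le\eps\le\tau^{-2}$, the optimal number of Erlang delays per transition for such abstractions is $\Theta(\sqrt{\tau\log(1/\eps)})$.
\end{abstract}

\section{Introduction}

A Markov reward model (MRM) is a finite discrete-time Markov chain whose transitions carry rewards, which may stand for time, energy, or cost.
Probabilistic model checking (PMC)~\cite{BK08} asks how likely such a model is to reach a goal, and how much reward it collects on the way in expectation.
Deadlines and budgets lead to a third query, \emph{reward-bounded reachability}~\cite{AHK03}: how likely is the model to reach the goal with total reward at most $b$?
For continuous-time Markov chains (CTMCs), the corresponding query is \emph{time-bounded reachability}.

\emph{Path abstraction}, due to \'Abrah\'am et al.~\cite{AJWKB10}, solves a model piece by piece.
Each step selects a set of states and short-cuts the paths through it, and the intermediate models are used to refine counterexamples.
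Hartmanns and Modderman~\cite{HM25} identified the law that makes these steps consistent, \emph{monotonic absorption}: if $A\subseteq B$, then a prior abstraction over $A$ has no effect on the result of abstracting over $B$.
The main theorem of their subsequent paper~\cite[Thm.~4]{HM26a} establishes this law for MRMs, and they have since verified it in Isabelle/HOL~\cite{HM26b}.
Their abstraction keeps only the conditional mean of the reward, so it does not preserve bounded reachability.
They name CTMCs with time-bounded properties as future work.

There are several known ways to retain more than the mean.
State elimination with regular expressions~\cite{Daw04} loses nothing, but its labels grow with the eliminated part of the model.
Exact methods for integer bounds up to $N$ work through the reward values one by one~\cite{AHK03,HH16}; in a path abstraction, this means about $N$ values per transition.
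Moments can be propagated exactly~\cite{LE09}, and so can the expectations of exponential polynomials, which is known as \emph{Bellman closedness}~\cite{RDKMBD19,MGV23}; see~\cite{WDA24} for more general features.
Moments, however, are not enough for bounded reachability (Remark~\ref{rem:moments}).
Rounding each distribution to a few quantiles keeps the labels small, but its error bound grows with the number of steps~\cite[Prop.~1]{MGV23}.

\paragraph{Contributions.}
We allow a transition to carry several reward values and call their number the \emph{width}.
We study abstractions given by a \emph{rule}, which compresses the reward distribution of the replaced paths; the abstraction of~\cite{HM26a} is given by a rule of width one.
Our main result, Theorem~\ref{thm:main}, concerns non-negative integer rewards.
It shows that exact absorption, exact expected rewards, and error $\eps$ for all reward bounds up to $N$ can be achieved together at width $O(\eps^{-2}\log^3N)$.
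For fixed $\eps$, this is exponentially smaller than keeping all values up to $N$.
For $N^{-1/3}\le\eps\le1/4$, it is optimal among all absorbing rules up to a factor $O(\log N)$.
For $\eps\le\min\{1/4,N^{-1/2}\}$, the optimal width is $\Theta(N)$.
The construction also covers non-negative real rewards, with a slack in the reward bound.
Theorem~\ref{thm:ctmc} gives an absorbing path abstraction for time-bounded reachability in CTMCs, whose width is optimal up to a constant factor at high precision.

The link between the upper and lower bounds is that every absorbing rule for integer rewards, however irregular, gives rise to a shift-invariant space of functions whose dimension is at most the rule's width.
Several ingredients come from elsewhere.
The exact propagation of shift-invariant spaces is the Bellman closedness mentioned above.
We sparsify a Fourier series by Maurey's sampling method~\cite{Pis81}; Lin and Tong~\cite{LT22} sample the Fourier modes of a step function to estimate distribution functions, and damping against aliasing is standard in transform inversion~\cite{AW92}.
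Passing from an order-independent summary to a linear one follows an idea from data streams~\cite{Gan08,LNW14}.
For fixed $\eps$, the orders $\log^2N$ and $\log^3N$ are those that Alon et al.~\cite{ALSV13} obtain for the approximate rank of the triangular all-ones matrix.
We need an upper bound that is shift-invariant and a lower bound that tracks $\eps$, and we prove both.

\section{Background}

We write $\NN=\{0,1,\ldots\}$ and use natural logarithms.
The symbols $c$ and $C$ denote positive absolute constants, which may change between occurrences; the constants in $O$, $\Omega$, and $\Theta$ are absolute as well.
Rewards are taken from a set $K$, which is one of $\NN$, $[0,\infty)$, and $\RR$.
We write $r$ for the identity function on $K$, and $\one_{\le b}$ and $\one_{=b}$ for the indicator functions of $r\le b$ and $r=b$.
A function is \emph{within $\eps$} of another if their difference is at most $\eps$ in absolute value everywhere.

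\subsection{Words and Weights}

We use the free monoid view of~\cite{HM25,HM26a}.
For a finite set $S$, let $S^*$ and $S^+$ be the sets of words and of non-empty words over $S$.
For example, $sA^*t$ is the set of words consisting of $s$, any number of letters from $A$, and $t$.
Paths are joined by $xs\star sy=xsy$, and $\star$ extends to sets of words.

\begin{definition}
A \textbf{weight} is a finite non-negative measure on $K$ that is concentrated on a countable set and has finite moments of all orders.
The set of weights is $\Wt$, and the set of weights with finitely many atoms is $\Fin$.
\end{definition}
We write $|\mu|$ for the mass of $\mu$, $\mu[f]$ for $\int f\,d\mu$, $\delta_h$ for the unit mass at $h$, and $\mu*\nu$ for convolution.
We need one classical result.

\begin{lemma}[{Richter~\cite[Satz~4]{Ric57}}]
\label{lem:richter}
Let $V$ be a $d$-dimensional space of real functions that are integrable with respect to a non-negative measure $\mu$.
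Then some non-negative measure $\nu$ consisting of at most $d$ atoms satisfies $\nu[f]=\mu[f]$ for all $f\in V$.
\end{lemma}

\subsection{Markov Reward Models}

\begin{definition}
\label{def:mrm}
A \textbf{Markov reward model} is a triple $\M=(S,s_0,W)$ with a finite set $S$, an initial state $s_0\in S$, and a function $W\colon S^+\to\Fin$ such that
\[
W(s)=\delta_0,\qquad W(xsy)=W(xs)*W(sy),\qquad\textstyle\sum_{t\in S}|W(st)|\le1
\]
for all $s\in S$ and $x,y\in S^*$.
It has \textbf{width} $k$ if each $W(st)$ has at most $k$ atoms.
\end{definition}
An atom $p\delta_h$ of $W(st)$ is a step from $s$ to $t$ with probability $p$ and reward $h$.
The values on two-letter words determine $W$, and they can be chosen freely subject to the last condition.
The MRMs of~\cite{HM26a} are those of width one, where $W(x)=\PP(x)\delta_{R(x)}$.
For a set $L$ of words, none of which is a prefix of another, we put $W(L)=\sum_{x\in L}W(x)$.

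\begin{lemma}
\label{lem:finite}
Let $s\in A\subseteq S$.
Then $W(sA^*t)\in\Wt$ for all $t\notin A$, and $\sum_{t\notin A}|W(sA^*t)|\le1$.
\end{lemma}
\begin{proof}
The words in $sA^*(S\setminus A)$ describe disjoint events, which gives the inequality.
Let $U$ be the set of states in $A$ from which $S\setminus A$ is reachable; if $s\notin U$, all the weights in question are zero.
A word in $sA^*t$ of non-zero weight stays in $U$ until its last letter.
There is a $p<1$ that bounds, for every starting state in $U$, the probability of taking $|U|$ steps inside $U$.
Hence the total mass of the words of length $n$ in $sA^*t$ decreases geometrically in $n$.
Their atoms lie at distance at most linear in $n$ from $0$, so all moments are finite.
\qed
\end{proof}

\subsection{Probabilistic Model Checking}

For a set $G\subseteq S\setminus\{s_0\}$ of goal states, the \textbf{reward law} of $\M$ is
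\[
\mu_{\M,G}=\textstyle\sum_{t\in G}W(s_0(S\setminus G)^*t).
\]
The \textbf{reachability probability} is $\mu_{\M,G}[1]$ and the \textbf{expected reward} (ER) is $\mu_{\M,G}[r]$.
As in~\cite{HM26a}, runs that miss $G$ add nothing to the ER.
The \textbf{reward-bounded reachability probability} is
$\PP_\M(\diamondsuit^{\le b}G)=\mu_{\M,G}[\one_{\le b}]$.

\section{Path Abstraction}

We define path abstraction relative to a rule, and then state the main result.

\subsection{Rules and Test Spaces}

\begin{definition}
A \textbf{rule} is a map $\Pi\colon\Wt\to\Fin$ with $|\Pi(\mu)|=|\mu|$ and $\Pi(a\mu)=a\Pi(\mu)$ for all $\mu\in\Wt$ and $a\ge0$.
It has \textbf{width} $k$ if every $\Pi(\mu)$ has at most $k$ atoms.
\end{definition}
Thus a rule keeps the probability of a set of paths and replaces its conditional reward distribution in an arbitrary way.

\begin{definition}
\label{def:abstr}
Let $\M=(S,s_0,W)$ be an MRM and $A\subseteq S$.
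The set $\inp(\M,A)$ of \textbf{input states} consists of the $s\in A$ for which $s=s_0$ or $W(us)\ne0$ for some $u\notin A$.
The \textbf{path abstraction} $\abstr_\Pi(A,\M)=(S,s_0,W')$ is given by
\begin{equation}
\label{eq:abstr}
W'(st)=\begin{cases}
W(st),&\text{if }s\notin A,\\
\Pi(W(sA^*t)),&\text{if }s\in\inp(\M,A)\text{ and }t\notin A,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
The rule $\Pi$ is \textbf{absorbing} if, for all MRMs $\M$ and all $A\subseteq B\subseteq S$,
\begin{equation}
\label{eq:absorb}
\abstr_\Pi(B,\abstr_\Pi(A,\M))=\abstr_\Pi(B,\M).
\end{equation}
\end{definition}
For $K=\RR$, the \emph{mean rule} sends $\mu\ne0$ to $|\mu|\delta_{\mu[r]/|\mu|}$.
It yields the path abstraction of~\cite{HM26a}, and~\cite[Thm.~4]{HM26a} says that it is absorbing.
The rules that we construct have the following form.

\begin{definition}
A linear space $V$ of functions $K\to\RR$ is \textbf{shift-invariant} if $f(\cdot+h)\in V$ for all $f\in V$ and $h\in K$.
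It is a \textbf{test space} if, in addition, it is finite-dimensional, contains $1$ and $r$, and consists of polynomially bounded functions.
For a test space $V$, we write $\mu\equiv\nu$ if $\mu[f]=\nu[f]$ for all $f\in V$.
A \textbf{$V$-rule} is a rule with $\Pi(\mu)\equiv\mu$ for all $\mu$, and $\Pi(\mu)=\Pi(\nu)$ whenever $\mu\equiv\nu$.
\end{definition}
The mean rule is a $V$-rule for $V=\operatorname{span}\{1,r\}$.

\begin{example}
Let $S=\{s_0,u,t\}$, with
$W(s_0u)=\frac12\delta_1$, $W(s_0t)=\frac12\delta_0$, $W(uu)=\frac23\delta_1$, and $W(ut)=\frac13\delta_0$.
Then $W(uu^*t)=\sum_n\frac13(\frac23)^n\delta_n$.
The mean rule replaces this weight by $\delta_2$, which changes $\PP(\diamondsuit^{\le2}t)$ from $\frac79$ to $\frac12$.

Now take $K=\NN$ and $V=\operatorname{span}\{1,r,(-1)^r\}$.
The integrals of these three functions under $W(uu^*t)$ are $(1,2,\frac15)$, so a $V$-rule may output $\frac35\delta_0+\frac25\delta_5$.
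After abstracting over $\{u\}$, the reward law is then $\frac12\delta_0+\frac3{10}\delta_1+\frac15\delta_6$.
It differs from the original law, but both have the integrals $(1,\frac32,\frac25)$.
Abstracting either model over $\{s_0,u\}$ therefore gives the same weight, for instance $\frac7{10}\delta_0+\frac3{10}\delta_5$.
\end{example}

\subsection{Path Abstraction for Bounded Reachability}

Fix a rule $\Pi$.
A \textbf{$G$-abstraction} of $\M$ is a model obtained from $\M$ by any finite sequence of path abstractions over subsets of $S\setminus G$.
The subsets may overlap and need not be nested.

\begin{definition}
A rule is \textbf{$\eps$-accurate} for a function $g$ if
$|\mu_{\M',G}[g]-\mu_{\M,G}[g]|\le\eps$
for all MRMs $\M$, all goal sets $G$, and all $G$-abstractions $\M'$ of $\M$.
It \textbf{preserves} $g$ if this holds with $\eps=0$.
\end{definition}

\begin{theorem}
\label{thm:main}
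Let $N\ge2$ be an integer and $0<\eps\le1/4$.
\begin{enumerate}
\item For $K=\NN$, there is an absorbing rule of width at most
\[\min\{N+3,\ C\eps^{-2}\log^3N\}\]
that preserves reachability probabilities and ERs and is $\eps$-accurate for each of $\one_{\le0},\ldots,\one_{\le N}$.
\item For $K=\NN$, if an absorbing rule of width $k$ is $\eps$-accurate for each of $\one_{\le0},\ldots,\one_{\le N}$, then
\[
k\ge\frac{N\log^2(1+D)}{520\,D},\qquad\text{where }D=\lceil\eps^2N\rceil.
\]
In particular, $k\ge c\,\eps^{-2}\log^2N$ if $\eps\ge N^{-1/3}$, and $k\ge cN$ if $\eps\le N^{-1/2}$.
\item For $K=[0,\infty)$, there is an absorbing rule of width at most $C\eps^{-2}\log^3(N/\eps)$ that preserves reachability probabilities and ERs and satisfies
\[
\PP_\M(\diamondsuit^{\le b-1}G)-\eps\le\PP_{\M'}(\diamondsuit^{\le b}G)\le\PP_\M(\diamondsuit^{\le b+1}G)+\eps
\]
for all $\M$ and $G$, all $G$-abstractions $\M'$ of $\M$, and all real $b\in[0,N]$.
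\end{enumerate}
\end{theorem}
The rules depend only on $N$ and $\eps$.
The models may have cycles, and their rewards may be zero or exceed $N$.
In part~3, the unit of reward can be chosen freely, so the slack is a $1/N$ fraction of the largest bound of interest.
We prove the theorem in Sect.~\ref{sec:width}.

Part~1 makes counterexample refinement available for bounded properties.
If a set of paths to $G$ in any $G$-abstraction has probability above $p+\eps$ of collecting reward at most $b\le N$, then the original model violates $\PP(\diamondsuit^{\le b}G)\le p$.

\section{Correctness Properties}

We show that every test space gives an absorbing rule, and then prove a converse for integer rewards.

\subsection{Well-definedness}

\begin{lemma}
\label{lem:welldef}
If $\M$ and $\Pi$ have width $k$, then $\abstr_\Pi(A,\M)$ is an MRM of width $k$.
For every test space $V$, there is a $V$-rule of width $\dim V$.
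\end{lemma}
\begin{proof}
By Lemma~\ref{lem:finite}, the arguments of $\Pi$ in~\eqref{eq:abstr} are weights.
Since $\Pi$ keeps masses, the same lemma gives $\sum_t|W'(st)|\le1$.
The bound on the width is immediate.

For the second claim, use Lemma~\ref{lem:richter} to fix a representative with at most $\dim V$ atoms in each $\equiv$-class of weights of mass one.
Let $\Pi(\mu)$ be $|\mu|$ times the representative of $\mu/|\mu|$, and let $\Pi(0)=0$.
As $1\in V$, equivalent weights have equal mass, so $\Pi$ is a $V$-rule.
\qed
\end{proof}

\subsection{Monotonic Absorption}

Fix a test space $V$.
If $\mu\equiv\mu'$ and $f\in V$, then shift-invariance gives
\[
(\mu*\nu)[f]=\int\mu[f(\cdot+h)]\,d\nu(h)=\int\mu'[f(\cdot+h)]\,d\nu(h)=(\mu'*\nu)[f].
\]
So $\equiv$ is compatible with convolution.
It is also compatible with countable sums, provided that both sums are weights.
In both cases, polynomial boundedness ensures absolute convergence.
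It remains to cut paths at the states that survive an abstraction, as is done in~\cite{HM25,HM26a}.

\begin{lemma}
\label{lem:cut}
Let $\Pi$ be a $V$-rule, $A\subseteq B\subseteq S$, and $(S,s_0,W')=\abstr_\Pi(A,\M)$.
Let $s\in(B\setminus A)\cup\inp(\M,A)$ and $t\notin B$.
Then $W'(sB^*t)\equiv W(sB^*t)$.
\end{lemma}
\begin{proof}
Let $L(uv)$ be $\{uv\}$ if $u\notin A$, let it be $uA^*v$ if $u\in\inp(\M,A)$ and $v\notin A$, and let it be empty otherwise.
By~\eqref{eq:abstr}, we have $W(L(uv))\equiv W'(uv)$ in all three cases.
For $y=u_0\cdots u_l\in sB^*t$, put
$L(y)=L(u_0u_1)\star\cdots\star L(u_{l-1}u_l)$, which is a subset of $sB^*t$.

Cut a word $x\in sB^*t$ with $W(x)\ne0$ into blocks from left to right.
A block that starts outside $A$ is one transition, and a block that starts in $A$ ends at the next letter outside $A$.
If a block starts at $u\in A$, then it is the first block or it follows a transition into $u$ from outside $A$.
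Either way, $u$ is an input state.
Hence $x\in L(y)$, where $y$ lists the endpoints of the blocks.
Conversely, membership in any $L(y)$ forces exactly these cuts.
Therefore
\begin{subequations}
\begin{align}
W(sB^*t)
&=\sum_{u_0\cdots u_l\in sB^*t}W(L(u_0u_1))*\cdots*W(L(u_{l-1}u_l))\label{eq:cut1}\\
&\equiv\sum_{u_0\cdots u_l\in sB^*t}W'(u_0u_1)*\cdots*W'(u_{l-1}u_l)\label{eq:cut2}\\
&=W'(sB^*t).\label{eq:cut3}
\end{align}
\end{subequations}
Here,~\eqref{eq:cut1} is the unique factorisation into blocks.
Step~\eqref{eq:cut2} uses the compatibility of $\equiv$ with convolutions and sums; both sums are weights by Lemma~\ref{lem:finite}.
Step~\eqref{eq:cut3} is Definition~\ref{def:mrm}.
\qed
\end{proof}

\begin{theorem}
\label{thm:absorb}
Let $V$ be a test space.
Every $V$-rule is absorbing and preserves all $f\in V$.
It is $\eps$-accurate for every function that is within $\eps/2$ of a member of $V$.
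\end{theorem}
\begin{proof}
Let $A\subseteq B$ and $\M'=\abstr_\Pi(A,\M)$.
The transitions leaving states outside $B$ are the same in $\M$ and $\M'$.
So $\inp(\M',B)=\inp(\M,B)$, and the two sides of~\eqref{eq:absorb} agree in the first and third cases of~\eqref{eq:abstr}.
For the second case, let $s\in\inp(\M,B)$ and $t\notin B$.
If $s\in A$, then $s\in\inp(\M,A)$.
Thus Lemma~\ref{lem:cut} applies and gives $\Pi(W'(sB^*t))=\Pi(W(sB^*t))$.

Now let $\M'$ be any $G$-abstraction of $\M$.
Applying Lemma~\ref{lem:cut} to each step, with $B=S\setminus G$ and $s=s_0$, gives $\mu_{\M',G}\equiv\mu_{\M,G}$.
Both laws have mass at most one.
If $g$ is within $\eps/2$ of $f\in V$, then $\mu_{\M',G}[g]$ and $\mu_{\M,G}[g]$ both differ from $\mu_{\M,G}[f]$ by at most $\eps/2$.
\qed
\end{proof}
For the mean rule, the first claim is~\cite[Thm.~4]{HM26a}.

\subsection{From Absorbing Rules to Shift-Invariant Spaces}

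In this subsection, $K=\NN$ and $\Pi$ is an arbitrary absorbing rule of width $k$.
For $\mu,\nu\in\Fin$, write $\mu\sim\nu$ if $\Pi(\mu)=\Pi(\nu)$.

\begin{lemma}
\label{lem:congr}
Let $\mu,\nu,\rho\in\Fin$ and $h\in\NN$.
Then $\mu\sim\Pi(\mu)$, and $\mu\sim\nu$ implies $\delta_h*\mu+\rho\sim\delta_h*\nu+\rho$.
\end{lemma}
\begin{proof}
Both claims follow from
\begin{equation}
\label{eq:congr}
\Pi(\delta_h*\Pi(\mu)+\rho)=\Pi(\delta_h*\mu+\rho).
\end{equation}
By scaling, we may assume $|\mu|,|\rho|\le1$.
Take states $s_0,u,t$ with $W(s_0u)=\frac12\delta_h$.
For each atom $p\delta_n$ of $\mu$, add a state $v$ with $W(uv)=p\delta_n$ and $W(vt)=\delta_0$.
For each atom $p\delta_n$ of $\rho$, add a state $w$ with $W(s_0w)=\frac p2\delta_n$ and $W(wt)=\delta_0$.
Let $A$ consist of $u$ and the states $v$, and let $B=S\setminus\{t\}$.
The weights of $s_0t$ on the two sides of~\eqref{eq:absorb} are the two sides of~\eqref{eq:congr}, multiplied by $\frac12$.
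\qed
\end{proof}

The idea of the next proof is that a difference which the rule overlooks once is overlooked any number of times.
Repeating it makes the rest of the weight negligible, so no continuity assumption on $\Pi$ is needed.

\begin{lemma}
\label{lem:linear}
There is a shift-invariant space $V_\Pi$ of dimension at most $k$ with the following property.
If $g\colon\NN\to\RR$ satisfies
\begin{equation}
\label{eq:blind}
|\mu[g]-\nu[g]|\le2\eps|\mu|\quad\text{whenever }\mu\sim\nu,
\end{equation}
then $g$ is within $\eps$ of a member of $V_\Pi$.
Condition~\eqref{eq:blind} holds if $g$ is bounded and $\Pi$ is $\eps$-accurate for $g$.
\end{lemma}
\begin{proof}
Let $E$ be the space of finitely supported signed measures on $\NN$, with norm $\|\sigma\|=\sum_n|\sigma(\{n\})|$.
Let $Z=\{\mu-\nu\colon\mu\sim\nu\}$.
This set is closed under negation and positive scaling.
By Lemma~\ref{lem:congr}, it is also closed under addition and under convolution with each $\delta_h$.
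Thus $Z$ is a subspace of $E$, and
\[
V_\Pi=\{f\colon\NN\to\RR\mid\sigma[f]=0\text{ for all }\sigma\in Z\}
\]
is shift-invariant.
It is the dual space of $E/Z$.

\emph{The dimension.}
Suppose that $\delta_{n_0},\ldots,\delta_{n_k}$ are linearly independent modulo $Z$.
For each $k$-element set $X\subseteq\NN$, the vectors $a\in\RR^{k+1}$ with
\[
\textstyle\sum_ia_i\delta_{n_i}\in Z+\operatorname{span}\{\delta_n\colon n\in X\}
\]
form a subspace of dimension at most $k$, which is a Lebesgue null set.
Since $\mu-\Pi(\mu)\in Z$ for all $\mu\in\Fin$, these countably many null sets cover $(0,\infty)^{k+1}$.
This is impossible, so $\dim V_\Pi=\dim E/Z\le k$.

\emph{The approximation.}
Let $\sigma=\mu-\nu$ with $\mu\sim\nu$, and let $\sigma^+$ and $\sigma^-$ be its positive and negative parts.
Each has mass $\|\sigma\|/2$.
For some $\rho\in\Fin$, we have $\mu=\sigma^++\rho$ and $\nu=\sigma^-+\rho$.
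By Lemma~\ref{lem:congr}, we may exchange one copy of $\sigma^+$ for $\sigma^-$ at a time:
\[
n\sigma^++\rho\ \sim\ (n-1)\sigma^++\sigma^-+\rho\ \sim\ \cdots\ \sim\ n\sigma^-+\rho.
\]
Now~\eqref{eq:blind} gives $n|\sigma[g]|\le\eps n\|\sigma\|+2\eps|\rho|$ for all $n$, and hence $|\sigma[g]|\le\eps\|\sigma\|$.
By the Hahn--Banach theorem, the functional $\sigma\mapsto\sigma[g]$ extends from $Z$ to a functional $\ell$ on $E$ of norm at most $\eps$.
The function $f(n)=g(n)-\ell(\delta_n)$ lies in $V_\Pi$ and is within $\eps$ of $g$.

\emph{The last claim.}
Every $\mu\in\Fin$ of mass one is the reward law of an MRM with a single goal state and one intermediate state per atom.
Abstracting over all non-goal states turns this law into $\Pi(\mu)$.
Accuracy and scaling thus give $|\Pi(\mu)[g]-\mu[g]|\le\eps|\mu|$ for all $\mu\in\Fin$, which implies~\eqref{eq:blind}.
\qed
\end{proof}

\begin{corollary}
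Let $\mathcal G$ be a set of bounded functions on $\NN$.
Let $d(\eps)$ be the least dimension of a shift-invariant space that contains a function within $\eps$ of each $g\in\mathcal G$.
Let $k(\eps)$ be the least width of an absorbing rule that is $\eps$-accurate for each $g\in\mathcal G$.
Then $d(\eps)\le k(\eps)\le d(\eps/2)+2$.
\end{corollary}
\begin{proof}
The first inequality is Lemma~\ref{lem:linear}.
For the second, assume $d(\eps/2)<\infty$ and take a space attaining it.
Its bounded members include the approximating functions and, together with $1$ and $r$, span a test space.
Apply Lemma~\ref{lem:welldef} and Theorem~\ref{thm:absorb}.
\qed
\end{proof}

\begin{remark}
\label{rem:moments}
Suppose that $\Pi(\mu)$ depends only on the moments of $\mu$ up to some fixed order.
Then $Z$ contains every $\sigma\in E$ for which these moments vanish, so $V_\Pi$ consists of polynomials.
A polynomial that is bounded on $\NN$ is constant.
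Hence $\Pi$ is not $\eps$-accurate for any $\one_{\le b}$ with $b\in\NN$ and $\eps<1/2$.
\end{remark}

\section{Bounds on the Width}
\label{sec:width}

It remains to determine how large a shift-invariant space must be in order to approximate step functions.
We state two lemmas, derive Theorem~\ref{thm:main} from them, and then prove the lemmas.

\subsection{Results}

Let $\ramp_b(r)=\min\{1,\max\{0,b+1-r\}\}$.
Then $\one_{\le b}\le\ramp_b\le\one_{\le b+1}$, and $\ramp_b$ agrees with $\one_{\le b}$ on $\NN$ when $b\in\NN$.

\begin{lemma}
\label{lem:sparse}
Let $N\ge2$ be an integer and $0<\eps\le1/4$.
\begin{enumerate}
\item On $[0,\infty)$, some test space of dimension at most $C\eps^{-2}\log^3(N/\eps)$ contains a function within $\eps$ of $\ramp_b$ for every real $b\le N$.
\item On $\NN$, some test space of dimension at most $\min\{N+3,C\eps^{-2}\log^3N\}$ contains a function within $\eps$ of $\one_{\le b}$ for every $b\in\{0,\ldots,N\}$.
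\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:rank}
Let $N\ge1$ be an integer, $0<\eps\le1/4$, and $D=\lceil\eps^2N\rceil$.
If a linear space $V$ of functions on $\NN$ contains a function within $\eps$ of $\one_{\le b}$ for every $b\in\{0,\ldots,N\}$, then $\dim V\ge N\log^2(1+D)/(520D)$.
\end{lemma}

\subsection{Proofs}

\begin{proof}[of Theorem~\ref{thm:main}]
For parts~1 and~3, take the spaces of Lemma~\ref{lem:sparse} for error $\eps/2$, and apply Lemma~\ref{lem:welldef} and Theorem~\ref{thm:absorb}.
This proves part~1.
In part~3, it gives $\eps$-accuracy for all $\ramp_b$ with $b\le N$, and the two inequalities follow from
\[
\one_{\le b-1}\le\ramp_{b-1}\le\one_{\le b}\le\ramp_b\le\one_{\le b+1}.
\]
For part~2, apply Lemma~\ref{lem:rank} to the space $V_\Pi$ of Lemma~\ref{lem:linear}.
If $\eps\ge N^{-1/3}$, then $N^{1/3}\le D\le2\eps^2N$; if $\eps\le N^{-1/2}$, then $D=1$.
\qed
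\end{proof}

\begin{proof}[of Lemma~\ref{lem:sparse}]
We write $\ramp_N$, up to a small error, as a damped periodic function, and keep a random sample of its Fourier modes.

\emph{Damping.}
Let $M=\lceil3N\log(4/\eps)\rceil$, so that $M>N+2$.
Let $\varphi$ be the $M$-periodic function with
\[
\varphi(r)=\begin{cases}
e^{r/N}(1+r),&\text{if }-1\le r\le0,\\
e^{r/N}\ramp_N(r),&\text{if }0\le r\le M-1.
\end{cases}
\]
Then $e^{-r/N}\varphi(r)=\ramp_N(r)$ on $[0,M-1]$.
Also $|\varphi|\le e^{3/2}$.
For $r>M-1$, we thus have $\ramp_N(r)=0$ and $e^{-r/N}|\varphi(r)|\le e^2(\eps/4)^3\le\eps/4$.

\emph{Truncation.}
The function $\varphi$ is continuous and piecewise smooth.
The total variations of $\varphi$ and $\varphi'$ over one period are at most $C$: both functions are monotone and bounded on $(0,N)$, have bounded values and derivatives on $(-1,0)$ and $(N,N+1)$, and vanish on the rest of the period.
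Integrating by parts once and twice gives
\[
\varphi(r)=\sum_{j\ge0}a_j\cos(2\pi jr/M+\beta_j)
\]
with $0\le a_0\le C$ and $0\le a_j\le C\min\{1/j,M/j^2\}$ for $j\ge1$.
For a suitable $J=O(M/\eps)$, the partial sum $\varphi_J$ over $j\le J$ is within $\eps/4$ of $\varphi$.
Its coefficients sum to $a=\sum_{j\le J}a_j=O(\log(N/\eps))$.

\emph{Sampling.}
Draw $j_1,\ldots,j_m$ independently from $\{0,\ldots,J\}$, choosing $j$ with probability $a_j/a$, and put
\[
\psi(r)=\frac am\sum_{i=1}^m\cos(2\pi j_ir/M+\beta_{j_i}).
\]
For fixed $r$, this is an average of $m$ independent variables in $[-a,a]$ with mean $\varphi_J(r)$.
By Hoeffding's inequality, it deviates from its mean by more than $\eps/4$ with probability at most $2\exp(-m\eps^2/(32a^2))$.
Take $\lceil16\pi aJ/\eps\rceil$ equally spaced points in one period.
For a suitable $m=O(\eps^{-2}\log^3(N/\eps))$, a union bound shows that, with probability at least $1/2$, the deviation is at most $\eps/4$ at all of them.
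Fix such a sample.
The function $\psi-\varphi_J$ is $M$-periodic with Lipschitz constant at most $4\pi aJ/M$, so $\psi$ is within $\eps/2$ of $\varphi_J$.
Adding the errors, $f(r)=e^{-r/N}\psi(r)$ is within $\eps$ of $\ramp_N$ on $[0,\infty)$.

\emph{The spaces.}
Let $V$ be spanned by $1$, $r$, and the $2m$ functions
\begin{equation}
\label{eq:space}
e^{-r/N}\cos(2\pi j_ir/M),\qquad e^{-r/N}\sin(2\pi j_ir/M).
\end{equation}
By the addition formulas, $V$ is a test space.
For $b\le N$, it contains $f(\cdot+N-b)$, which is within $\eps$ of $\ramp_N(\cdot+N-b)=\ramp_b$.
This proves part~1.

For part~2, the functions $1,r,\one_{=0},\ldots,\one_{=N}$ span a test space of dimension $N+3$ that contains all the required step functions.
If $\eps<N^{-1/2}$, then $N+3\le C\eps^{-2}\log^3N$ and we are done.
Otherwise $\log(N/\eps)=O(\log N)$, and we take the smaller of this space and the restriction of $V$ to $\NN$.
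\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rank}]
We apply a truncated Hilbert transform, which turns each step into a peak of height about $\log D$ and enlarges the error by only a constant factor in $\ell^2$.
Define
\[
(Hf)(i)=\sum_{j=1}^D\frac{f(i-j)-f(i+j)}{j}.
\]
On $\ell^2(\mathbb Z)$, this is a convolution whose Fourier multiplier has absolute value $2|\sum_{j=1}^D\sin(j\theta)/j|$.
These sine sums are bounded in absolute value by $\int_0^\pi\frac{\sin x}{x}\,dx<2$ for all $D$ and $\theta$~\cite{Gro12}, so $H$ has norm at most $4$.

Let $f_b\in V$ be within $\eps$ of $\one_{\le b}$.
Let $I=\{D,\ldots,N\}$ and $n=|I|$; since $D<N/16+1$, we have $n\ge15N/16$.
Consider the $I\times I$ matrix $Y(b,i)=(Hf_b)(i)$.
Its rows are images of members of $V$ under one linear map, so its rank is at most $\dim V$.
Its diagonal entries satisfy
\begin{equation}
\label{eq:diag}
Y(b,b)\ge(1-2\eps)\sum_{j=1}^D\frac1j\ge\frac12\log(1+D).
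\end{equation}

Row $b$ involves only the values of $f_b$ on $\{0,\ldots,N+D\}$, a set of at most $3N$ points.
Let $e_b$ be $f_b-\one_{\le b}$ on this set and zero elsewhere.
Then
\begin{subequations}
\begin{align}
\|Y(b,\cdot)\|_2
&\le\sum_{j=1}^D\frac{\sqrt{2j}}{j}+4\|e_b\|_2\label{eq:row1}\\
&\le3\sqrt D+4\eps\sqrt{3N}\ \le\ 11\sqrt D.\label{eq:row2}
\end{align}
\end{subequations}
Here,~\eqref{eq:row1} is the triangle inequality, because $\one_{\le b}(i-j)-\one_{\le b}(i+j)$ is the indicator of the $2j$ integers $i$ with $b-j<i\le b+j$.
In~\eqref{eq:row2}, we use $|e_b|\le\eps$ and $\eps^2N\le D$.

The absolute value of the trace is at most the sum of the singular values, so $(\operatorname{tr}Y)^2\le\operatorname{rank}Y\cdot\sum_{b,i}Y(b,i)^2$.
With~\eqref{eq:diag} and~\eqref{eq:row2}, we obtain
\[
\dim V\ge\frac{n^2\log^2(1+D)/4}{121\,nD}\ge\frac{N\log^2(1+D)}{520\,D},
\]
as required.
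\qed
\end{proof}

\section{Continuous-Time Markov Chains}

Let $K=\NN$, and consider a CTMC with generator $Q$ and exit rates at most $q$.
Uniformisation~\cite{Jen53} represents it by the MRM with $W(st)=P(s,t)\delta_1$, where $P=\one+Q/q$ and $\one$ is the identity matrix.
Each unit of reward stands for an independent exponential delay of rate $q$.
We read every MRM in this way, so that a transition with $k$ atoms carries a mixture of $k$ Erlang delays.
If all rewards are positive, the model is a succinct description of a CTMC, obtained by spelling out the phases.

Let $X_x$ be a Poisson variable with mean $x$, and let $g_x(r)=\Pr(X_x\ge r)$.
The probability of reaching $G$ by time $x/q$ is then $\mu_{\M,G}[g_x]$.
For a time horizon $T$, put $\tau=qT$.
We call a rule \textbf{$(\tau,\eps)$-accurate} if
$|\mu_{\M',G}[g_x]-\mu_{\M,G}[g_x]|\le\eps$
for all uniformised CTMCs $\M$, all goal sets $G$, all $G$-abstractions $\M'$ of $\M$, and all $x\in[0,\tau]$.

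\subsection{Results}

\begin{theorem}
\label{thm:ctmc}
There is an absolute constant $\tau_0$ such that the following hold for all $\tau\ge\tau_0$ and $e^{-\tau}\le\eps\le1/8$.
\begin{enumerate}
\item There is a $(\tau,\eps)$-accurate absorbing rule of width at most
\[
C\min\bigl\{\eps^{-2}\log^3\tau,\ \sqrt{\tau\log(\tau/\eps)}\bigr\}.
\]
It preserves reachability probabilities and ERs, and hence expected times.
It maps models with positive rewards to models with positive rewards.
\item If $\eps\ge\tau^{-1/5}$, then every $(\tau,\eps)$-accurate absorbing rule has width at least $c\,\eps^{-2}\log^2\tau$.
\item If $\eps\le\tau^{-2}$, then every $(\tau,\eps)$-accurate absorbing rule has width at least $c\sqrt{\tau\log(1/\eps)}$.
In this range, the optimal width is thus $\Theta(\sqrt{\tau\log(1/\eps)})$.
\end{enumerate}
\end{theorem}

\subsection{Proofs}

Put $\gamma_x(r)=g_x(r+1)=\Pr(X_x>r)$.
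Its generating function is
\begin{equation}
\label{eq:gf}
\Gamma_x(z)=\sum_{r\ge0}\gamma_x(r)z^r=\frac{1-e^{x(z-1)}}{1-z}=\int_0^xe^{y(z-1)}\,dy.
\end{equation}
The square-root upper bound expands $\Gamma_x$ in powers of a M\"obius map, a device familiar from Weeks' method for Laplace inversion~\cite{Wee66}.

\begin{proof}[of Theorem~\ref{thm:ctmc}, part 1]
By Lemma~\ref{lem:welldef} and Theorem~\ref{thm:absorb}, we need test spaces of the two stated dimensions that contain a function within $\eps/2$ of each $g_x$ with $x\le\tau$.
Adding $\one_{=0}$ to such a space keeps it shift-invariant and ensures that the rule creates no reward $0$.

\emph{First bound.}
We have $g_x=\sum_{b\ge0}\Pr(X_x=b)\one_{\le b}$.
For $N=\lceil5\tau\rceil$, Markov's inequality for $e^{X_x}$ gives $\Pr(X_x>N)\le e^{(e-1)\tau-5\tau}\le\eps/4$.
Drop the terms with $b>N$, and approximate the other step functions within $\eps/4$ by Lemma~\ref{lem:sparse}.

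\emph{Second bound.}
Put $L=\log(\tau/\eps)$, $\alpha=\sqrt{L/\tau}$, $\lambda=e^{-\alpha}$, and $m=\lceil5\sqrt{\tau L}\rceil$.
Since $1\le L\le2\tau$, we have $\cosh\alpha-1\le\alpha^2$ and $1-\lambda\ge\alpha/3\ge1/(3\sqrt\tau)$.
The map
\[
z(w)=\frac{w+\lambda}{1+\lambda w}=\frac1\lambda-\frac{\lambda^{-1}-\lambda}{1+\lambda w}
\]
is a bijection of the unit circle, with inverse $w(z)=(z-\lambda)/(1-\lambda z)$.
For $|w|<1/\lambda$, the real part of $1/(1+\lambda w)$ exceeds $1/2$, so $\operatorname{Re}z(w)<\cosh\alpha$.
On this disc, $\Gamma_x(z(w))$ is analytic and, by~\eqref{eq:gf}, bounded by $\tau e^{\tau\alpha^2}=\tau e^L$.
By Cauchy's estimates, its Taylor coefficients $a_j$, which are real, satisfy $|a_j|\le\tau e^L\lambda^j$.
For $F(z)=\sum_{j<m}a_jw(z)^j$ and $|z|=1$, it follows that
\[
|F(z)-\Gamma_x(z)|\le\frac{\tau e^{L-\alpha m}}{1-\lambda}\le3\tau^{3/2}e^{-4L}\le\eps/2.
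\]
Both functions are analytic on the closed unit disc, so their Taylor coefficients at $0$ differ by at most $\eps/2$.

Let $f(0)=1$, and let $f(r+1)$ be the coefficient of $z^r$ in $F$.
Then $f$ is within $\eps/2$ of $g_x$.
The function $F$ is a linear combination of the $(1-\lambda z)^{-j}$ with $0\le j<m$.
Hence $f$ lies in the span of $1$, $r$, $\one_{=0}$, $\one_{=1}$, and the $r^j\lambda^r$ with $0\le j<m$.
This is a test space of dimension at most $m+4$ that does not depend on $x$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ctmc}, parts 2 and 3]
Let $\Pi$ be a $(\tau,\eps)$-accurate absorbing rule of width $k$.
For $\mu\in\Fin$ of mass one, consider the CTMC with rate $q\mu(\{j\})$ from $s_0$ to $v_j$, rate $q$ from $v_j$ to $v_{j-1}$ for $j\ge1$, and goal $v_0$; here $j$ ranges up to the largest atom of $\mu$.
Its uniformisation has reward law $\delta_1*\mu$.
If $\mu\sim\nu$, then $\delta_1*\mu\sim\delta_1*\nu$ by Lemma~\ref{lem:congr}, so the two fully abstracted models have the same reward law.
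Accuracy gives $|\mu[\gamma_x]-\nu[\gamma_x]|\le2\eps$, and scaling gives~\eqref{eq:blind}.
By Lemma~\ref{lem:linear}, every $\gamma_x$ with $x\le\tau$ is within $\eps$ of a member of $V_\Pi$.

\emph{Part 2.}
Let $h=\lceil8\sqrt{\tau\log\tau}\rceil$ and $N=\lfloor\tau/h\rfloor-1$.
For $b\in\{0,\ldots,N\}$, let $x_b=(b+\frac12)h\le\tau$.
The Poisson tail bound $\Pr(|X_x-x|\ge y)\le2\exp(-y^2/(2(x+y)))$ gives
\[
\Pr(|X_{x_b}-x_b|\ge h/2)\le2e^{-h^2/(16\tau)}\le2\tau^{-4}\le\eps.
\]
So $i\mapsto\gamma_{x_b}(ih)$ is within $\eps$ of $\one_{\le b}$ on $\NN$.
Lemma~\ref{lem:rank} therefore applies, with error $2\eps$, to the space of functions $i\mapsto f(ih)$ with $f\in V_\Pi$.
For $\eps\ge\tau^{-1/5}$ and large $\tau$, the number $D=\lceil4\eps^2N\rceil$ satisfies $\tau^{1/20}\le D\le8\eps^2N$.
Hence $k\ge c\,\eps^{-2}\log^2\tau$.

\emph{Part 3.}
We show that $e^{\tau(z-1)}$ oscillates too often to be approximated by a rational function of small degree.
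Let $f\in V_\Pi$ be within $\eps$ of $\gamma_\tau$.
The series $F(z)=\sum_rf(r)z^r$ converges for $|z|<1$.
By the Cayley--Hamilton theorem for the shift on $V_\Pi$, the sequence $f$ obeys a linear recurrence of order at most $k$.
So $F$ is a quotient of real polynomials, with numerator of degree less than $k$ and denominator of degree at most $k$.
Consequently,
\[
R(z)=1-(1-z)F(z)=p_1(z)/p_2(z)
\]
for real polynomials $p_1,p_2$ of degree at most $k$, where $p_2$ has no zero in $|z|<1$.
On the circle $z=(1-1/\tau)e^{i\theta}$, Eq.~\eqref{eq:gf} gives
\begin{equation}
\label{eq:close}
|R(z)-e^{\tau(z-1)}|=|1-z|\,|F(z)-\Gamma_\tau(z)|\le2\eps\tau.
\end{equation}
On the same circle, $\operatorname{Re}R(z)$ has the sign of $\operatorname{Re}(p_1(z)p_2(\bar z))$.
The latter is a polynomial of degree at most $k$ in $\cos\theta$, so it changes sign at most $k$ times on $[0,\pi]$.

If $\pi(k+1)>\tau-1$, we are done, because $\sqrt{\tau\log(1/\eps)}\le\tau$.
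Otherwise, for $j=0,\ldots,k+1$, define $\theta_j\in[0,\pi/2]$ by $(\tau-1)\sin\theta_j=j\pi$.
At $\theta=\theta_j$,
\[
e^{\tau(z-1)}=(-1)^j\exp\bigl(-1-(\tau-1)(1-\cos\theta_j)\bigr).
\]
These $k+2$ values alternate in sign, so by~\eqref{eq:close} one of them has absolute value at most $2\eps\tau$.
Since $1-\cos\theta_j\le\sin^2\theta_j$, we obtain
\[
\frac{\pi^2(k+1)^2}{\tau-1}\ge\log\frac1{2e\eps\tau}\ge\frac14\log\frac1\eps,
\]
where the last step holds for $\eps\le\tau^{-2}$ and large $\tau$.
This is the claimed lower bound.
It matches part~1, because $\log(\tau/\eps)\le\frac32\log(1/\eps)$ in this range.
\qed
\end{proof}

\section{Numerical Recipe}

The integrals that a $V$-rule needs are solutions of linear equation systems of the same size as those in~\cite{HM26a}.
Assume non-negative rewards, fix $A\subseteq S$ and $t\notin A$, and let $U$ be as in the proof of Lemma~\ref{lem:finite}.
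For a complex number $\zeta$ with $\operatorname{Re}\zeta\le0$, let $f_j(r)=r^je^{\zeta r}$.
For $u,v\in U$, put
\[
T_j(u,v)=W(uv)[f_j],\qquad b_j(u)=W(ut)[f_j],\qquad m_j(u)=W(uA^*t)[f_j].
\]

\begin{lemma}
The matrix $\one-T_0$ is invertible, and for all $j\ge0$,
\begin{equation}
\label{eq:system}
(\one-T_0)\,m_j=b_j+\sum_{i=1}^j\binom ji T_i\,m_{j-i}.
\end{equation}
\end{lemma}
\begin{proof}
The entries of $T_0$ are bounded in absolute value by the transition probabilities within $U$.
By the proof of Lemma~\ref{lem:finite}, the powers of $T_0$ therefore tend to zero, so $\one-T_0$ is invertible.
Splitting off the first transition gives
$W(uA^*t)=W(ut)+\sum_{v\in U}W(uv)*W(vA^*t)$.
Integrating $f_j$ and applying the binomial theorem yields~\eqref{eq:system}.
\qed
\end{proof}

For the space~\eqref{eq:space}, we solve two systems with $\zeta=0$ and one system for each sampled frequency.
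The frequencies are drawn once and serve all models.
For the square-root space in Theorem~\ref{thm:ctmc}, only $\zeta=0$ and $\zeta=-\alpha$ occur, so two matrix factorisations per abstraction set suffice.
When all rewards are positive, the integrals of $\one_{=0}$ and $\one_{=1}$ under $W(uA^*t)$ equal those under $W(ut)$.

For $K=\NN$, the integrals can be turned into atoms canonically.
Fix a basis of $V$ and an enumeration of the finite subsets of $\NN$.
Take the first subset whose vectors of basis values are linearly independent and generate a cone containing the vector of integrals.
Such a subset exists by Lemma~\ref{lem:richter} and Carath\'eodory's theorem, and the masses are then unique.
We claim no bound on the length of this search.
It is needed only when an abstract model is to be written out: the systems~\eqref{eq:system} use only the integrals, and so do the estimates $\mu_{\M,G}[f]$ of the bounded reachability probabilities.

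\section{Conclusion and Future Work}

Monotonic absorption is compatible with accurate bounded reachability.
For non-negative integer rewards and fixed error, a width polylogarithmic in the reward bound is both sufficient and necessary for absorbing rules.
For CTMCs at high precision, we determined the optimal width of such rules up to a constant factor.

Three questions remain open.
The first is whether the factor $\log N$ between the two bounds of Theorem~\ref{thm:main} can be removed.
The second is what can be achieved outside the scope of our lower bounds, that is, by abstractions that output non-integer rewards or use more of the abstracted sub-model than its reward distributions.
The third is whether the atoms of an absorbing rule of polylogarithmic width can be computed in time polynomial in $\log N$, $1/\eps$, and the size of the model.

\end{document}
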